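\documentclass[11pt]{article}
\usepackage{palatino,parskip,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{On the Price of Unknown Change Points in Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hierarchical changing linear model, all time segments share one set of active covariates, whose coefficients are drawn afresh at each change point. We ask how much more data is needed to select the covariates when the change points are unknown. We consider Gaussian designs, data drawn from the hierarchy, and segments too short for any coefficient to be estimated. We find, with its exact constant, the sample size at which the posterior probability of the true covariate set passes from zero to one. With $s$ active covariates, a fixed signal-to-noise ratio and change probability $h$, there are two phases. If $1/h\ll\sqrt s$, unknown change points multiply the sample size by exactly $2-h$, and selection succeeds although the posterior learns essentially nothing about the segmentation. If $1/h\gg\sqrt s$, they cost nothing to first order. The first threshold is attained in linear time, and the second in polynomial time when $s\ge p^{1/9}$, where $p$ is the number of candidate covariates.
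\end{abstract}

\section{Introduction}

In economic and social data, the effect of a covariate may be revised often while the list of relevant covariates stays the same. \citet{GD} describe this by a hierarchy with two families of Bernoulli indicators. One marks the change points, in the tradition of \citet{Yao} and \citet{BH}. The other marks the active covariates. Unlike in the segment-wise selection of \citet{DZB}, this second family is common to all segments.

Common indicators allow evidence about a covariate to accumulate over segments. One may therefore hope to select covariates even when the changes are too frequent to be located. This leads to our question. Does variable selection require finding the change points, and what is the price of not knowing them?

\subsection{Recent theoretical results}

Two lines of work are relevant. The first treats unknown change points and long segments. \citet{Lian} studies the posterior number of changes, and \citet{GD} study Bayes factors for change points and covariates when the true segments have length proportional to $n$. The guarantees for sparse regression in \citet{LB}, \citet{WZLW} and \citet{Rin} allow many changes. For jumps of bounded norm, however, they need segments longer than the sparsity $s$.

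The second line treats a common support over blocks with \emph{known} boundaries. \citet{PYL} study blocks of at least about $s$ observations. The closest results to ours are those of \citet{RMT1,RMT2}. For blocks of $d$ observations with $(\log s)^2\le d<s/2$, the first of these papers shows that the number of blocks needed is of order $(s/d)^2\log\{s(p-s)\}$. The second extends the upper bound to deterministic coefficients. The constant is not determined, and the estimator uses the block boundaries.

\subsection{Our contributions and outline}

\begin{enumerate}
\item[(i)] For short segments with known boundaries, we find the exact selection threshold, with a strong converse. This also gives the constant in the Gaussian problem of \citet{RMT1}.
\item[(ii)] For unknown boundaries, we show that the threshold is multiplied by $2-h$ or by $1$, according as one explicit parameter $\lambda$ tends to zero or to infinity. We also find the factor when a fraction of the change points is known.
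\item[(iii)] We show that in the first phase the covariates are selected exactly while the segmentation is not learned.
\end{enumerate}

Several ingredients are borrowed. Thresholds of the form $\sqrt{\log p}+\sqrt{\log s}$ are familiar from the Gaussian sequence model \citep{BNST}. Our statistic is a kernel-weighted version of that of \citet{RMT1}, akin to the score tests for coefficient variation of \citet{Nyb}. Sums of squared correlations govern weak signals in fading channels as well \citep{HS}. Our converse uses the counting argument of \citet{VH}; see \citet{SC} for such arguments in support recovery.

Section 2 gives the model, Section 3 the results and Section 4 two examples. The proofs are in the Appendix.

\section{Mathematical/Asymptotic Framework}

\subsection{Changing linear model with a common set of covariates}

Let $X$ be an $n\times p$ matrix of independent $\N(0,1)$ entries, with columns $x_1,\dots,x_p$. The indicator $I_i^y$ marks a change between times $i$ and $i+1$. These indicators cut $\{1,\dots,n\}$ into a partition $\PP=(P_1,\dots,P_J)$. We use the hierarchy of \citet{GD}, with known hyperparameters $\sigma,\tau,h,s>0$:
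\begin{equation}\label{model}
\begin{aligned}
&y_i\mid X,\beta,\PP\sim\N\Big(\sum_m x_{im}\beta_{jm},\ \sigma^2\Big),\quad i\in P_j;\\
&\beta_{jm}=I_m^\beta\,\tau b_{jm},\qquad b_{jm}\sim\N(0,1);\\
&I^\beta_m\sim\text{Bernoulli}(s/p),\qquad I_i^y\sim\text{Bernoulli}(h).
\end{aligned}
\end{equation}
All draws are independent, and the data are generated from \eqref{model}. The target is $S=\{m:I_m^\beta=1\}$.

Some changes, such as policy dates, may be on record. Fix $\delta\in[0,1]$, let each change point be \emph{documented} independently with probability $\delta$, and let $R$ be the set of documented changes. The data are $\D=(y,X,R)$. Thus $\delta=0$ is the original model, and $\delta=1$ means that $\PP$ is known. We write $\Pi(S\mid\D)$ for the posterior probability of the true set, summed over all partitions.

\subsection{Scaling}

Define
\begin{equation}
a=\frac{\tau^2}{\sigma^2+s\tau^2},\qquad \eta=\frac ah,\qquad \lambda=s\eta^2,\qquad
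n_0=\frac{2h}{a^2}\Big(\sqrt{\log p}+\sqrt{\log s}\Big)^2,
\end{equation}
and
\begin{equation}
\kappa_\delta=\frac{2-h-\delta}{1-\delta h}\quad(\delta<1),\qquad \kappa_1=1 .
\end{equation}
Here $\eta$ is the signal-to-noise ratio for one coefficient in a typical segment. The parameter $\lambda$ will measure the information in a segment about its own boundaries. Note that $\kappa_0=2-h$. We rescale $y$ so that $\sigma^2+s\tau^2=1$, and hence $\tau^2=a$.

\section{Theoretical Properties}

All parameters except $\delta$ may vary with $n$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $s\to\infty$, $s\le p/3$, and $\log s/\log p\to\theta\in[0,1]$.
\item[(A2)] Segments are short: $\eta\,\ell^k\to0$ for every fixed $k$, where $\ell=\log(p/a)$.
\item[(A3)] $n/n_0\to c\in(0,\infty)$, and $h$ converges in $[0,1]$.
\end{itemize}
In limiting statements, $\kappa_\delta$ stands for its limit.

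Let $K^*_{ii'}$ be the indicator that $i$ and $i'$ lie in the same segment, and let $K^\delta=E[K^*\mid R]$. Then $K^1=K^*$. For $\delta<1$, the entry $K^\delta_{ii'}$ is zero if a documented change separates $i$ and $i'$, and otherwise
\[
K^\delta_{ii'}=(1-h')^{|i-i'|},\qquad 1-h'=\frac{1-h}{1-\delta h}.
\]
For symmetric $n\times n$ matrices put
\[
\langle K,K'\rangle=\frac hn\sum_{i\le i'}K_{ii'}K'_{ii'},\qquad \|K\|^2=\langle K,K\rangle .
\]
With $\circ$ denoting the entrywise product, our statistics are
\begin{equation}
W_K=K\circ yy'-I,\qquad U(x,W)=\frac a2\,(x'Wx-\tr W),\qquad U_m(K)=U(x_m,W_K).
\end{equation}
Their natural scale is
\[
V=\frac{na^2}{h}=\{2c(1+\sqrt\theta)^2+o(1)\}\log p .
\]

We begin with the marginal likelihood. Let $f_S(y\mid X,R)$ be the density of $y$ when the active set is $S$. Let $q_A(y\mid X,R)$ be the density when the active set is $A$ and the noise variance is $\sigma^2+a$. The Bayes factor $BF_m=f_S/q_{S\setminus\{m\}}$ compares the contribution of covariate $m$ with noise of the same variance.

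\begin{proposition}\label{prop}
Suppose that $\delta=1$, or that $\delta>0$ and $\lambda\to0$. Then
\[
\max_{m\in S}\{\log BF_m-U_m(K^\delta)\}\le-\frac{V}{2\kappa_\delta}+o_P(V).
\]
\end{proposition}

The first theorem shows what can be done without looking for change points.

\begin{theorem}\label{upper}
If $c>\kappa_\delta$, then $\Pi(S\mid\D)\to1$ in probability. Thresholding the statistics $U_m(K^\delta)$ recovers $S$ with probability tending to one, in $O(np)$ operations.
\end{theorem}

The next theorem shows that this is optimal when the change points are known, and also when $\lambda\to0$.

\begin{theorem}\label{lower}
Suppose that $c<1$, or that $\lambda\to0$ and $c<\kappa_\delta$. Then $\Pi(S\mid\D)\to0$ in probability, and $P(\hat S=S)\to0$ for every estimator $\hat S$.
\end{theorem}

When $\lambda\to\infty$, the threshold for known change points is reached without knowing any of them.

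\begin{theorem}\label{free}
If $\lambda\to\infty$ and $c>1$, then $\Pi(S\mid\D)\to1$ in probability for every $\delta\in[0,1]$. If also
\begin{equation}\label{poly}
c>\frac{2(1-\sqrt\theta)}{1+\sqrt\theta},
\end{equation}
then a polynomial-time function of $(y,X)$ equals $S$ with probability tending to one. For $\theta\ge1/9$, condition \eqref{poly} follows from $c>1$.
\end{theorem}

Finally, we describe what the posterior knows about the segmentation. The prior guess $K^0$ has risk $E\|K^0-K^*\|^2\to1-1/\kappa_0$, which is $1/2$ when $h\to0$.

\begin{theorem}\label{cp}
\emph{(i)} If $\lambda\to0$, then for every $c$,
\[
E\,\|E[K^*\mid y,X]-K^0\|^2\to0 ,
\]
and the same holds if $S$ is also given.

\emph{(ii)} If $\lambda\to\infty$ and $c>1$, then $E\,\|E[K^*\mid y,X]-K^*\|^2\to0$.
\end{theorem}

\begin{remark}
The factor $2-h$ has a simple origin. A pair of observations contributes the expected square of the conditional probability that they share a segment. Summing over lags gives $\sum_{k\ge0}(1-h)^k=1/h$ for a known partition, and $\sum_{k\ge0}(1-h)^{2k}=1/\{h(2-h)\}$ for one that cannot be learned.
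\end{remark}

\begin{remark}
{\bf Equal known blocks.} For $\delta=1$, the proofs of Theorems \ref{upper} and \ref{lower} condition on $|S|$. They use the law of $\PP$ only through \eqref{segs} below and $\|K^*\|\to1$. They therefore apply to $N$ known blocks of length $d$ and a uniform support of size $s$, with $h=2/(d+1)$. Under (A1) and (A2), the exact threshold in the Gaussian version of the problem of \citet{RMT1} is
\[
N=\frac{4(s+\sigma^2/\tau^2)^2}{d(d+1)}\Big(\sqrt{\log p}+\sqrt{\log s}\Big)^2 .
\]
\end{remark}

\begin{remark}
Two cases are left open. When $\lambda$ has a finite positive limit, we only place the threshold between $n_0$ and $\kappa_\delta n_0$. When $\lambda\to\infty$ and $\theta<1/9$, we do not know whether $n_0$ can be attained in polynomial time.
\end{remark}

\section{Examples}

Both examples are direct evaluations of the theorems. Let $s=p^\theta$ with $0<\theta<1$, and let $s\tau^2=\sigma^2$, so that $a=1/(2s)$.

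\subsection{Example 1: the transition at $\sqrt s$}

Take $\delta=0$ and mean segment length $1/h=s^\psi$, with $0<\psi<1$. Then (A2) holds, and
\[
\lambda=s^{2\psi-1}/4,\qquad n_0=8(1+\sqrt\theta)^2s^{2-\psi}\log p .
\]
The threshold is $2n_0$ for $\psi<1/2$ and $n_0$ for $\psi>1/2$. In both cases, with high probability, every segment has fewer observations than there are active covariates.

\subsection{Example 2: partly documented changes}

If $\psi<1/2$ and a fraction $\delta$ of the changes is documented, the threshold is $(2-\delta)n_0$. Knowing half of the dates saves a quarter of the data. If $\psi>1/2$, the same knowledge saves nothing to first order.

\section{Appendix}

\section*{Conventions and preliminary lemmas}

Let $\Pi_{\max}=\max_A\Pi(A\mid\D)$. The largest possible value of $P(\hat S=S)$ is $E\,\Pi_{\max}$, and
\[
(E\,\Pi_{\max})^2\le E\sum_A\Pi(A\mid\D)^2=E\,\Pi(S\mid\D)\le E\,\Pi_{\max}.
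\]
It therefore suffices to prove the claims about estimators. Unless stated otherwise, we condition on $S$ and assume that $\big||S|-s\big|\le\sqrt s\log s$. This event has probability tending to one. We use freely that
\[
as\le1,\qquad a\le\eta,\qquad nh=V/\eta^2,\qquad h\le\eta/\lambda,\qquad V+\log n=O(\ell).
\]

A quantity is \emph{negligible} if it is $O(e^{-k\ell})$ for every $k$. We write $Z=\tO(z)$ if, for a constant $C$, we have $|Z|\le\ell^Cz$ outside an event of negligible probability. Such bounds hold simultaneously over $e^{O(\ell)}$ choices, for example over all columns and all intervals of time. By (A2), $\ell^C\eta^\epsilon\to0$ for all $C,\epsilon>0$.

Outside an event of negligible probability,
\begin{equation}\label{segs}
\max_j|P_j|\le\ell^2/h,\qquad J\le2nh .
\end{equation}
A \emph{kernel} is a symmetric matrix with entries in $[0,1]$, unit diagonal and row sums at most $\ell^3/h$. On \eqref{segs}, both $K^*$ and $K^\delta$ are kernels. A \emph{partition kernel} is a kernel that indicates common membership in a partition into intervals. Since $\max_i|y_i|=\tO(1)$, uniformly over kernels,
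\begin{equation}\label{norms}
a\|W_K\|_\op=\tO(\eta),\qquad a\|W_K\|_F=\tO(1).
\end{equation}
Write $[W,W']=(a^2/2)\tr(WW')$ for symmetric $W,W'$, and $|\cdot|$ for the Euclidean norm.

The first lemma is the standard calculation for Gaussian quadratic forms, as in \citet{LM}.

\begin{lemma}\label{mgf}
Let $x\sim\N(\mu,\Sigma)$ with $\Sigma\preceq I$, let $W$ be fixed and symmetric, and let $U=U(x,W)$. If $|t|a\|W\|_\op\le1/2$, then
\[
\log Ee^{t(U-EU)}\le\frac{t^2\{[W,W]+a^2|W\mu|^2\}}{2(1-|t|a\|W\|_\op)} .
\]
If $x\sim\N(0,I)$, then $EU=0$, $EU^2=[W,W]$, $U=\tO(a\|W\|_F)$, and
\[
\log Ee^{tU}=\tfrac12t^2[W,W]\{1+O(|t|a\|W\|_\op)\}.
\]
\end{lemma}

\begin{proof}
Diagonalize $\Sigma^{1/2}W\Sigma^{1/2}$. This gives $t(U-EU)=\sum_k\{w_k(g_k^2-1)+z_kg_k\}$ with independent standard normal $g_k$, where
\[
2|w_k|\le|t|a\|W\|_\op,\qquad \sum w_k^2\le t^2[W,W]/2,\qquad \sum z_k^2\le t^2a^2|W\mu|^2 .
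\]
The $k$th term contributes $-w_k-\frac12\log(1-2w_k)+z_k^2/\{2(1-2w_k)\}$. Expanding the logarithm gives both displays. Chernoff's bound gives the $\tO$ statement.
\end{proof}

\begin{lemma}\label{ker}
In $L^2$, $\|K^*\|^2\to1$, $\|K^\delta\|^2\to1/\kappa_\delta$ and $\langle K^\delta,K^*\rangle\to1/\kappa_\delta$.
\end{lemma}

\begin{proof}
Each quantity has the form $(h/n)\sum_{i\le i'}\prod_{k=i}^{i'-1}\zeta_k$, with i.i.d.\ $\zeta_k\in[0,1]$ of mean $\varrho\le1-h$. In the first case $\varrho=1-h$. In the other two, for $\delta<1$, we have $\varrho=(1-h)^2/(1-\delta h)$. The expectation is $h/(1-\varrho)+O(1/(nh))$, which has the stated limit.

Products over disjoint intervals are independent. For overlapping intervals whose union has length $r$, the covariance is at most $\varrho^r$, and there are $O(nr^2)$ such pairs. The variance is therefore $O(1/(nh))$.
\end{proof}

Put $v_j=\sigma^2+a\sum_{m\in S}b_{jm}^2$, and $u_i=y_i/\sqrt{v_j}$ for $i\in P_j$. Then $u\sim\N(0,I)$ is independent of $(\PP,R,b)$, and $v_j=1+\tO(\sqrt a)$. Let $\widetilde W_K=K\circ uu'-I$. Uniformly over kernels,
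\begin{equation}\label{replace}
(W_K-\widetilde W_K)_{ii'}=\tO(\sqrt a)K_{ii'},\qquad (\widetilde W_K)_{ii'}=\tO(1)K_{ii'} .
\end{equation}

\begin{lemma}\label{geom}
For $K,K'\in\{K^\delta,K^*\}$, both $[W_K,W_{K'}]$ and $[\widetilde W_K,\widetilde W_{K'}]$ equal $V\langle K,K'\rangle+o_P(V)$. If $\lambda\to\infty$, this holds uniformly over all pairs of partition kernels.
\end{lemma}

\begin{proof}
By \eqref{replace}, the two brackets differ by $\tO(\sqrt a\,V)$. The second is
\[
\frac{a^2}2\Big\{\sum_i(u_i^2-1)^2+\sum_{i\ne i'}K_{ii'}K'_{ii'}u_i^2u_{i'}^2\Big\}.
\]
Given $(\PP,R)$, its mean is $V\langle K,K'\rangle$. Terms with no common index are independent, so its variance is $\tO(a^4n/h^2)=\tO(V^2/n)$. This proves the first claim.

For partition kernels, $K\circ K'$ is again a partition kernel, with segments $L$, say. The expression in braces is $\sum_L(\sum_{i\in L}u_i^2)^2+\tO(n)$. Simultaneously over all intervals, $\sum_{i\in L}u_i^2=|L|+\tO(|L|^{1/2})$. The total error is thus $\tO(a^2nh^{-1/2})=\tO(V\sqrt h)$. Finally, $h\le\eta$ when $\lambda\ge1$.
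\end{proof}

The active columns are dependent given $y$. The next lemma controls them jointly.

\begin{lemma}\label{joint}
\emph{(a)} With $V_\delta=V/\kappa_\delta$,
\[
\min_{m\in S}U_m(K^\delta)\le V_\delta-\sqrt{2V_\delta\log s}+o_P(V).
\]
\emph{(b)} Let $\lambda\to\infty$, and let $\KK$ be a deterministic family of $e^{o(sV)}$ partition kernels with $1/2\le\|K\|\le2$. Uniformly over $K\in\KK$ and sets $A$ of at most $s$ columns,
\[
\Big|\sum_{m\in A}U_m(K)-|A\cap S|\,V\langle K,K^*\rangle\Big|\le|A\setminus S|\,\|K\|\sqrt{2V\log p}+o_P(sV).
\]
\end{lemma}

\begin{proof}
Let $\F$ be generated by $(\PP,R,b,y)$, and put $\gamma_{im}=b_{jm}/\sqrt{v_j}$ for $i\in P_j$. Given $\F$, the rows of $X_S$ are independent and Gaussian, with
\[
E[x_{im}\mid\F]=\sqrt a\,\gamma_{im}u_i,\qquad
\operatorname{Cov}(x_{im},x_{im'}\mid\F)=1_{m=m'}-a\gamma_{im}\gamma_{im'} .
\]
Let $\mu_m=E[x_m\mid\F]$. Then $|\mu_m|^2=\tO(an)=\tO(1/\eta)$, so $a^2|W_K\mu_m|^2=\tO(\eta)$. Write $b_m=(b_{jm})_{j\le J}$. By \eqref{replace}, uniformly over kernels and $m\in S$,
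\begin{equation}\label{mean}
\begin{aligned}
E[U_m(K)\mid\F]&=\frac{a^2}2\sum_{i,i'}(W_K)_{ii'}\gamma_{im}\gamma_{i'm}(u_iu_{i'}-1_{i=i'})\\
&=\frac{a^2}2\,b_m'Hb_m+\tO(\sqrt a\,V),
\end{aligned}
\end{equation}
where
\[
H_{jj'}=\sum_{i\in P_j,\ i'\in P_{j'}}(\widetilde W_K)_{ii'}(u_iu_{i'}-1_{i=i'}).
\]
Given $(\PP,R,u)$, the matrix $H$ is fixed and the $b_m$ are independent standard Gaussian vectors. The absolute row sums of $H$ are $\tO(h^{-2})$, and $J\le2nh$. Hence
\begin{equation}\label{H}
\frac{a^2}2\tr H=[\widetilde W_K,\widetilde W_{K^*}],\qquad a^2\|H\|_F=\tO(\eta^2\sqrt{nh})=\tO(\eta).
\end{equation}

(a) Let $W=W_{K^\delta}$. By \eqref{mean}, \eqref{H} and Lemmas \ref{mgf}--\ref{geom}, we have $E[U_m(K^\delta)\mid\F]=V_\delta+o_P(V)$ uniformly in $m\in S$.

Take an independent $w\sim\N(0,I_n)$ and set
\[
\nu_{im}=\sqrt a\,\gamma_{im}w_i,\qquad \xi_m=x_m-\mu_m,\qquad g_m=\xi_m+\nu_m .
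\]
The added noise restores the identity covariance. Thus, given $\F$, the $g_m$ are independent $\N(0,I)$ vectors. Moreover,
\[
U(x_m,W)-U(g_m,W)-E[U(x_m,W)\mid\F]
=a\xi_m'W(\mu_m-\nu_m)-\frac a2\{\nu_m'W\nu_m-E[\nu_m'W\nu_m\mid\F]\}.
\]
Given $(\F,w)$, the first term on the right is centered Gaussian with standard deviation $\tO(\sqrt\eta)$. The second is $\tO(a^2\|W\|_F)=\tO(a)$. So $U_m(K^\delta)=V_\delta+U(g_m,W)+o_P(V)$ uniformly in $m\in S$.

On events in $\F$ of probability tending to one, Lemmas \ref{mgf}--\ref{geom} give
\[
V^{-1}\log E[e^{tU(g_m,W)}\mid\F]\to t^2/(2\kappa_\delta)\quad\text{for every real }t.
\]
The limit is finite and differentiable everywhere. The G\"artner--Ellis lower bound \citep[Theorem 2.3.6]{DZ} therefore gives, for fixed $z>0$,
\[
P\{U(g_m,W)<-zV\mid\F\}\ge\exp\{-\kappa_\delta z^2V/2-o(V)\}.
\]
If $\theta>0$, conditional independence shows that some $m\in S$ satisfies this event, with probability tending to one, whenever $\lim\kappa_\delta z^2V/(2\log s)<1$. This proves (a) for $\theta>0$. If $\theta=0$, one column suffices, since $U(g_m,W)=O_P(\sqrt V)$ and $\sqrt{V\log s}=o(V)$.

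(b) Work on the events where \eqref{norms}, \eqref{H}, the bounds on $\mu_m$ and Lemma \ref{geom} hold. Fix $K\in\KK$, $B\subset S$ and $|t|\le1$. Apply Lemma \ref{mgf} to the stacked columns of $X_B$, given $\F$. It bounds the log moment generating function of
\[
\sum_{m\in B}\{U_m(K)-E[U_m(K)\mid\F]\}
\]
by $Ct^2sV$. Given $(\PP,u)$, the same bound holds for $\sum_{m\in B}(a^2/2)(b_m'Hb_m-\tr H)$. For small fixed $\epsilon$, each sum exceeds $\epsilon sV$ in absolute value with probability at most $2e^{-\epsilon^2sV/(4C)}$. There are only $2^{|S|}|\KK|=e^{o(sV)}$ choices of $(B,K)$. With \eqref{mean}, \eqref{H} and Lemma \ref{geom}, this handles $A\cap S$.

The inactive columns are independent of $y$. For a set $B$ of $k\le s$ of them, use Lemma \ref{mgf} with $t=\pm\sqrt{2\log p/V}/\|K\|$. This gives
\[
P\Big\{\Big|\sum_{m\in B}U_m(K)\Big|>k\|K\|\sqrt{2V\log p}+\epsilon sV\ \Big|\ y\Big\}\le2p^{-k}e^{-|t|\epsilon sV+o(sV)} .
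\]
Here $|t|$ is bounded away from zero and infinity. A union bound over $k$, $B$ and $K$ finishes the proof.
\end{proof}

\section*{Proof of Proposition \ref{prop}}

The documented changes cut time into \emph{blocks} $B$. If $\lambda\to0$, choose $M\to\infty$ so slowly that
\[
\varepsilon_n:=\lambda M^2+M\eta\ell^2\quad\text{satisfies}\quad M\varepsilon_n^{1/4}\to0 .
\]
Otherwise take any $M\to\infty$. Since $\delta>0$ is fixed, $E\sum_B|B|^3=O(n/h^2)$. We may therefore condition on a value of $R$ for which there are at most $2nh$ blocks and
\[
\max_B|B|\le\ell^3/h,\qquad \sum_B|B|^3\le\sqrt M\,n/h^2,\qquad \|K^\delta\|^2=1/\kappa_\delta+o(1).
\]
Within blocks, changes occur independently with probability at most $h$. Each block thus contains $\tO(1)$ segments.

Fix $m\in S$ and put $A=S\setminus\{m\}$. Let $P$ be the true law, and $Q=Q_m$ the law with active set $A$ and noise variance $\sigma^2+a$. Under both laws the blocks are independent. Under $Q$, the column $x_m$ is independent of everything else. Let $\Lambda_B$ be the likelihood ratio of the data in block $B$, and $U_B(K)$ the statistic $U_m(K)$ computed on that block. Then
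\[
BF_m=\prod_B\Lambda_B,\qquad U_m(K^\delta)=\sum_BU_B(K^\delta).
\]
Under $Q$, given $(\PP,b)$, the $y_i$ are independent centered normals. Their variances tend to one in every $L^k$, uniformly in $i$. Thus all moments of $y_i$ are bounded, and
\begin{equation}\label{varU}
\sum_BE_QU_B(K^\delta)^2=E_Q[W_{K^\delta},W_{K^\delta}]=V/\kappa_\delta+o(V).
\end{equation}

\subsection*{Part 1: one segment}

Restrict $x=x_m$, $y$ and $X_A$ to a segment of length $d\le\ell^3/h$. Put $C=\sigma^2I+aX_AX_A'$ and $\Gamma=C^{-1}$. Given $X$, the covariance of $y$ is $C+axx'$ under $P$ and $C+aI$ under $Q$.

The singular values of a standard Gaussian matrix with dimensions $k_1\le k_2$ all lie within $\sqrt{k_1}+t$ of $\sqrt{k_2}$, with probability at least $1-2e^{-t^2/2}$ \citep{DS}. Hence
\[
\|C-I\|_\op=\tO(a\sqrt{sd}+ad)=\tO(\sqrt\eta).
\]
Conditioning on $X$, we obtain under both laws
\[
|x|^2+|y|^2=\tO(1/h),\qquad x'y=\tO(h^{-1/2}),\qquad x'(\Gamma-I)y=\tO(\sqrt{\eta/h}).
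\]
Twice the log likelihood ratio of the segment is
\begin{multline*}
-\log(1+ax'\Gamma x)+\frac{a(x'\Gamma y)^2}{1+ax'\Gamma x}+\log\det(I+a\Gamma)-ay'\Gamma(C+aI)^{-1}y\\
=a\{(x'y)^2-|x|^2-|y|^2+d\}+\tO(\eta^{3/2}).
\end{multline*}
The leading term equals $2U(x,yy'-I)$ and is $\tO(\eta)$. Let $\Lambda_B^*$ be the likelihood ratio of a block given its partition. Multiplying over its segments, we get, under both laws,
\begin{equation}\label{full}
\Lambda_B^*=1+U_B(K^*)+\tO(\eta^{3/2}),\qquad U_B(K^*)=\tO(\eta).
\end{equation}

\subsection*{Part 2: averaging over the partition}

We have $\Lambda_B=E_Q[\Lambda^*_B\mid X,y]$. Let $\hat K=E_Q[K^*\mid X,y]$, which does not depend on $x_m$. If $F$ is the exceptional event in \eqref{full}, then
\[
E_Q\big[|\Lambda_B^*-1-U_B(K^*)|1_F\big]\le P(F)+Q(F)+\{Q(F)E_QU_B(K^*)^2\}^{1/2},
\]
which is negligible. Take conditional expectations in \eqref{full} and apply Markov's inequality to this exceptional part. Writing $U_B=U_B(K^\delta)$ and $Z_B=U_B(\hat K)-U_B$, we obtain under $Q$
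\begin{equation}\label{good}
\Lambda_B=1+U_B+Z_B+\tO(\eta^{3/2}),\qquad |U_B|+|Z_B|=\tO(\eta).
\end{equation}
The second bound follows from Lemma \ref{mgf}. Let $G_B$ be the event, determined by the data in $B$, on which \eqref{good} holds. Its complement is negligible under $P$ too, because
\[
P(G_B^c)\le P(\Lambda_B^*>2)+2Q(G_B^c).
\]

\subsection*{Part 3: $\sum_BE_QZ_B^2=o(V)$}

If $\delta=1$, then $Z_B=0$. Let $\lambda\to0$, and consider a block with $d=|B|\le M/h$. Given $X$ and the partition, the covariance $C_B$ of its responses under $Q$ satisfies
\[
C_B-I=aK^*\circ(X_AX_A'-|A|I)+a(|S|-s)I .
\]
For every partition, therefore,
\[
E\|C_B-I\|_F^2\le2a^2|S|d^2+a^2ds\log^2s=O(\varepsilon_n).
\]
Pinsker's inequality gives $d_{TV}\{\N(0,C_B),\N(0,I)\}\le2\|C_B-I\|_F$; the bound is trivial when the norm exceeds $1/2$. So the laws of the block's data under any two partitions are within $O(\sqrt{\varepsilon_n})$ in total variation.

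For an event $F$ determined by the partition of the block,
\[
E_Q|Q(F\mid\text{data})-Q(F)|=2Q(F)Q(F^c)\,d_{TV}\{Q(\text{data}\in\cdot\mid F),\,Q(\text{data}\in\cdot\mid F^c)\}.
\]
It follows that
\begin{equation}\label{tv}
E_Q|\hat K_{ii'}-K^\delta_{ii'}|=O(\sqrt{\varepsilon_n}),\qquad i,i'\in B,\quad |B|\le M/h .
\end{equation}
Integrating out $x_m$ gives
\[
E_QZ_B^2=\frac{a^2}2\sum_{i\ne i'\in B}E_Q\big[(\hat K_{ii'}-K_{ii'}^\delta)^2y_i^2y_{i'}^2\big].
\]
Each expectation is $O(1)$. By Cauchy--Schwarz and \eqref{tv}, it is $O(\varepsilon_n^{1/4})$ when $|B|\le M/h$. Consequently
\[
\sum_BE_QZ_B^2\le Ca^2\Big\{\varepsilon_n^{1/4}\frac{nM}h+\frac hM\sum_B|B|^3\Big\}=o(V).
\]

\subsection*{Part 4: multiplying the blocks}

Fix $t>0$ and write $D_B=\Lambda_B-1$. On $G_B$, Taylor expansion gives
\[
\Lambda_B^{1+t}e^{-tU_B}=1+(1+t)D_B-tU_B+\frac{t(1+t)}2(D_B-U_B)^2-\frac t2U_B^2+O(\ell^C\eta^3).
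\]
Here $E_Q[D_B1_{G_B}]=P(G_B)-Q(G_B)$ is negligible. So are $E_Q[U_B1_{G_B}]$ and $E_Q[U_B^21_{G_B^c}]$, by $E_QU_B=0$ and Cauchy--Schwarz. Also $(D_B-U_B)^2\le2Z_B^2+O(\ell^C\eta^3)$ on $G_B$. Therefore
\[
E_P\big[(\Lambda_Be^{-U_B})^t1_{G_B}\big]\le\exp\Big\{t(1+t)E_QZ_B^2-\frac t2E_QU_B^2+O(\ell^C\eta^3)\Big\}.
\]
There are at most $2V/\eta^2$ blocks, so the remainders sum to $o(V)$. By independence, \eqref{varU}, Part 3 and Markov's inequality,
\[
P\Big\{\log BF_m-U_m(K^\delta)>-\frac V{2\kappa_\delta}+\epsilon V,\ \text{all }G_B\text{ hold}\Big\}\le e^{-t\epsilon V+o(V)} .
\]
For each $\epsilon>0$, a large fixed $t$ makes this at most $p^{-2}$. A union bound over $m\in S$ completes the proof. \qed

\section*{Proof of Theorem \ref{upper}}

We prove a more general lemma, which is also needed for Theorem \ref{free}.

\begin{lemma}\label{thr}
Fix $\kappa\in[1,2]$. For each $m$, let $W_m$ be a symmetric matrix computed from the data without using $x_m$. Suppose that, uniformly in $m$,
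\[
a\|W_m\|_\op=o_P(1),\qquad [W_m,W_m]=V/\kappa+o_P(V),\qquad [W_m,W_{K^*}]=V/\kappa+o_P(V).
\]
Put $T_m=U(x_m,W_m)$ and $r=(1+\sqrt\theta)\sqrt{c/\kappa}$. There is an event $\mathcal E$ with $P(\mathcal E)\to1$ such that, for fixed $z\in(0,1)$ and uniformly in $m$,
\begin{align*}
P(\mathcal E,\ T_m>zV/\kappa)&\le p^{-z^2r^2+o(1)},&&m\notin S,\\
P(\mathcal E,\ T_m\le zV/\kappa)&\le p^{-(1-z)^2r^2+o(1)},&&m\in S.
\end{align*}
If $c>\kappa$, then for a suitable $z$ the set $\{m:T_m>zV/\kappa\}$ equals $S$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $\mathcal E_m$ be the event that the three conditions on $W_m$ hold, together with $a\|W_{K^*}\|_\op=o(1)$ and $[W_{K^*},W_{K^*}]=V+o(V)$. Here the error bounds are deterministic and decrease sufficiently slowly. This event does not involve $x_m$. Let $\mathcal E$ be the intersection of all the $\mathcal E_m$ with the event that the bound of Proposition \ref{prop} for $\delta=1$ holds, again with a deterministic error.

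For $m\notin S$, the column $x_m$ is standard Gaussian given everything else. Lemma \ref{mgf} with $t=z$ gives the first bound, since $V/(2\kappa)=\{r^2+o(1)\}\log p$.

For $m\in S$, consider the laws of $(\PP,R,X,y)$. Their ratio $dP/dQ_m$ is the Bayes factor for $\delta=1$. On $\mathcal E$ it is at most $\exp\{U_m(K^*)-V/2+o(V)\}$. Hence, for $t=1-z$,
\begin{align*}
P(\mathcal E,\ T_m\le zV/\kappa)
&\le e^{tzV/\kappa-V/2+o(V)}\,E_{Q_m}\big[1_{\mathcal E_m}e^{U(x_m,\,W_{K^*}-tW_m)}\big]\\
&\le\exp\{-(1-z)^2V/(2\kappa)+o(V)\}.
\end{align*}
The last step is Lemma \ref{mgf}, which applies because $x_m$ is independent of everything else under $Q_m$.

If $c>\kappa$, then $r>1+\sqrt\theta$. Choose $z$ with $zr>1$ and $(1-z)r>\sqrt\theta$, and take a union bound.
\end{proof}

By \eqref{norms} and Lemmas \ref{ker} and \ref{geom}, the lemma applies with $W_m=W_{K^\delta}$ and $\kappa=\lim\kappa_\delta$. Within each block, the entries of $K^\delta$ are geometric in $|i-i'|$. Each $U_m(K^\delta)$ can therefore be computed by a one-step recursion in $O(n)$ operations. \qed

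\section*{Proof of Theorem \ref{lower}}

First suppose that $c<\kappa_\delta$ and that Proposition \ref{prop} applies. Put $r=(1+\sqrt\theta)\sqrt{c/\kappa_\delta}$. The proposition and Lemma \ref{joint}(a) give
\[
\min_{m\in S}\log BF_m\le\frac{V_\delta}2-\sqrt{2V_\delta\log s}+o_P(V)=\{(r-\sqrt\theta)^2-\theta+o_P(1)\}\log p .
\]
Since $0<r<1+\sqrt\theta$, we have $(r-\sqrt\theta)^2<1$. Thus, for some $\epsilon>0$, with probability tending to one,
\[
\min_{m\in S}BF_m\le T:=p^{1-\epsilon}/s .
\]
Now condition only on $|S|=k$, where $|k-s|\le\sqrt s\log s$. Then $S$ is uniform among sets of size $k$. On the event above, $f_S\le T\sum_{|A|=k-1}q_A$. The events $\{\hat S=S\}$ are disjoint for different $S$. Hence
\[
P\Big(\hat S=S,\ \min_{m\in S}BF_m\le T\Big)\le\binom pk^{-1}T\sum_{|A|=k-1}E\int q_A(y\mid X,R)\,dy=\frac{Tk}{p-k+1}=O(p^{-\epsilon}).
\]
So $P(\hat S=S)\to0$.

The remaining cases follow by giving the estimator more information. If $c<1$, reveal all the change points. If $\delta=0$, $\lambda\to0$ and $c<\kappa_0$, reveal each with a probability $\delta'>0$ so small that $c<\kappa_{\delta'}$. \qed

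\section*{Proof of Theorem \ref{free}}

It suffices to treat $\delta=0$. Note that $h\le\eta/\lambda\to0$.

\subsection*{Part 1: a small family of partitions}

Let $w=\lceil1/(h\sqrt\lambda)\rceil$, so that $wh\to0$. Let $\KK$ consist of the partition kernels with $1/2\le\|K\|\le2$ whose change points are multiples of $w$. Then
\[
\log|\KK|\le n/w\le nh\sqrt\lambda=sV/\sqrt\lambda=o(sV).
\]
Round each true change point down to a multiple of $w$, discarding zero, and call the resulting matrix $K^\circ$. If $K^\circ_{ii'}\ne K^*_{ii'}$ with $i<i'$, there is a true change in $[i,i+w)\cup[i',i'+w)$ and none in $[i+w,i')$. This has probability at most $2wh(1-h)^{(i'-i-w)_+}$. Therefore
\[
E\|K^\circ-K^*\|^2\le2wh(wh+1)\to0 .
\]
By \eqref{segs} and Lemma \ref{ker}, $K^\circ\in\KK$ with probability tending to one.

\subsection*{Part 2: learning the partition and the covariates together}

Let $s_1=\lfloor s/2\rfloor$. For $|A|=s_1$ and $K\in\KK$, put
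\[
\Phi(A,K)=\frac{\sum_{k\in A}U_k(K)}{s_1V\|K\|},\qquad
\alpha(A)=\frac{|A\setminus S|}{s_1},\qquad
\rho(K)=\frac{\langle K,K^*\rangle}{\|K\|}.
\]
Then $\rho(K)\le\|K^*\|=1+o_P(1)$, and $\rho(K^\circ)\to1$ in probability. Lemma \ref{joint}(b) gives, uniformly in $(A,K)$,
\begin{equation}\label{obj}
|\Phi(A,K)-\{1-\alpha(A)\}\rho(K)|\le\omega\,\alpha(A)+o_P(1),\qquad \omega=\frac1{\sqrt c\,(1+\sqrt\theta)}<1 .
\end{equation}
For each $m$, let $(A_m,K_m)$ maximize $\Phi$ subject to $m\notin A_m$. This does not use $x_m$. Comparing with $K^\circ$ and a subset of $S\setminus\{m\}$, we obtain, uniformly in $m$,
\[
1-o_P(1)\le\{1-\alpha(A_m)\}\rho(K_m)+\omega\,\alpha(A_m).
\]
Since $\omega<1$, it follows that $\alpha(A_m)\to0$ and $\rho(K_m)\to1$, uniformly in probability. By \eqref{norms} and the uniform part of Lemma \ref{geom}, the matrices $W_m=W_{K_m}/\|K_m\|$ satisfy Lemma \ref{thr} with $\kappa=1$. As $c>1$, thresholding recovers $S$.

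\subsection*{Part 3: polynomial time}

Apply Lemma \ref{thr} to the statistics $U_k(K^0)$, with $\kappa=2$. Condition \eqref{poly} says that $r^2=c(1+\sqrt\theta)^2/2$ exceeds $1-\theta$. Choose $z<1$ with $z^2r^2>1-\theta$. By Markov's inequality, only $o_P(s)$ inactive columns exceed $zV/2$, and only $o_P(s)$ active columns fail to exceed it.

Now let $A_m$ consist of the $s_1$ columns other than $m$ with the largest $U_k(K^0)$. Then $\alpha(A_m)=o_P(1)$ uniformly in $m$. Let $K_m$ maximize $\Phi(A_m,\cdot)$ over $\KK$. Again $x_m$ is not used, and \eqref{obj} gives $\rho(K_m)\to1$ uniformly. The last step of Part 2 applies unchanged.

This maximization takes polynomial time. The numerator of $\Phi(A_m,K)$ is additive over the segments of $K$. The denominator depends only on the sum of the squared segment lengths, an integer at most $n^2$. Dynamic programming over the right endpoint and this integer finds the maximum. \qed

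\section*{Proof of Theorem \ref{cp}}

(i) Introduce an auxiliary set $R$ of documented changes, with a fixed $\delta>0$. Let $\bar K=E[K^*\mid y,X,S,R]$. The argument for \eqref{tv} applies under $P$, with $S$ in place of $A$. Hence
\[
E\|\bar K-K^\delta\|^2\le\frac hn\Big\{C\sqrt{\varepsilon_n}\,\frac{nM}h+\frac hM\,E\sum_B|B|^3\Big\}+o(1)\to0 .
\]
The $o(1)$ accounts for atypical values of $|S|$, which is independent of $(\PP,R)$. By Jensen's inequality, orthogonality of conditional expectations and Lemma \ref{ker},
\[
E\|E[K^*\mid y,X,S]-K^0\|^2\le E\|\bar K-K^\delta\|^2+E\|K^\delta\|^2-\|K^0\|^2\to\frac1{\kappa_\delta}-\frac1{\kappa_0}.
\]
Let $\delta\downarrow0$. Another application of Jensen's inequality removes $S$ from the conditioning.

(ii) Take $K_1$ from Part 2 of the preceding proof. The estimator $K_1/\|K_1\|$ has loss $1-2\rho(K_1)+\|K^*\|^2$, which tends to zero in probability. The loss is at most $1+\|K^*\|^2$, so it is uniformly integrable by Lemma \ref{ker}. The risk therefore tends to zero, and the posterior mean has no larger risk. \qed

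\end{document}
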